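\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defnt}{Definition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\RR}{\mathcal{R}}

\title{Characterising Guru Participation in Liquid Democracy\\ with Ranked Delegations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy with ranked delegations, a voter may cast a ballot or rank the people she would accept as delegates. Guru participation requires that a casting voter is never harmed by receiving a delegated vote. Kotsialou and Riley proposed breadth-first delegation to guarantee this, and later work found further sufficient conditions. In this paper, we give exact conditions, for anonymous voting rules and for delegation rules that count every vote able to reach a casting voter. We first characterise the voting rules for which breadth-first delegation satisfies guru participation. For homogeneous voting rules, we show that no ballot-blind delegation rule does better and that, unless voting weights are ignored, a sequence rule can succeed only if it is confluent. Last, we consider ballot-blind delegation with unrestricted strict rankings. There, guru participation allows a deterministic voting rule at most two different winners across all profiles in which every ranking occurs at least twice.
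\end{abstract}

\section{Introduction}\label{sec:intro}

Liquid democracy lets each voter choose between voting directly and passing her vote to someone she trusts, who may pass it on in turn. The casting voter at the end of this process is her \emph{guru}. A single delegate may abstain or lead into a cycle, so it is useful to let voters rank several delegates. A delegation rule must then select the gurus, and it should do so in a way that leaves people willing to serve. This requirement is called \emph{guru participation}. The main theorem of Kotsialou and Riley \cite[Theorem 3]{KR} states that breadth-first delegation meets it whenever the voting rule satisfies cast participation.

This leaves open which voting rules and which delegation rules are really compatible with the property. The difficulty is that a new delegator brings more than her own vote. She also opens a route that can draw votes away from other gurus. With two alternatives and majority voting this cannot hurt her guru, but with three it can eliminate the guru's second choice. We isolate the condition that rules this out and name it \emph{transfer monotonicity}.

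Throughout, voting rules are anonymous, and delegation rules assign one guru to every voter who can reach a casting voter. A voting rule is homogeneous if replicating the electorate preserves the outcome. A delegation rule is ballot-blind if it does not look at how the casting voters vote. Our results are as follows.
\begin{itemize}
\item Breadth-first delegation satisfies guru participation if and only if the voting rule is weakly transfer-monotone (Theorem~\ref{thm:bfd}). This condition is strictly weaker than cast participation as defined in \cite{KR}.
\item If a homogeneous voting rule satisfies guru participation under some ballot-blind delegation rule, then it does so under breadth-first delegation (Theorem~\ref{thm:opt}).
\item A sequence rule and a homogeneous voting rule that does not ignore weights satisfy guru participation exactly when the former is confluent and the latter is transfer-monotone (Theorem~\ref{thm:seq}).
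\item Suppose all strict rankings are admissible and guru participation holds under a ballot-blind rule. On profiles containing every ranking at least twice, a deterministic voting rule has at most two possible winners (Theorem~\ref{thm:two}). On the same profiles, with three or more alternatives, a homogeneous randomised rule that can make each alternative arbitrarily likely is the random dictatorship, when lotteries are compared by stochastic dominance (Theorem~\ref{thm:rd}).
\end{itemize}

The rest of Section~\ref{sec:intro} reviews earlier work and fixes notation. Sections~\ref{sec:rules} and~\ref{sec:part} define the delegation rules and the participation properties. Section~\ref{sec:transfer} introduces transfer monotonicity, and Section~\ref{sec:versus} uses it to compare breadth-first delegation with other rules. Section~\ref{sec:many} treats unrestricted rankings, and Section~\ref{sec:con} concludes.

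\subsection{Related work}

Kotsialou and Riley \cite{KR} show that, under breadth-first delegation, only the guru of a joining voter gains weight, and that depth-first delegation can violate guru participation. Among their open questions is the case of voting rules without cast participation, which Theorem~\ref{thm:bfd} settles for anonymous rules. They identify cast participation with the classical participation axiom \cite{FB,Moulin}. The two are different, and their theorem fails if the classical axiom is used as its hypothesis (Example~\ref{ex:plurality}).

The closest later work is by Brill et al.\ \cite{Brill}. They introduce sequence rules and characterise the confluent ones. They prove that confluent sequence rules, and Borda branching with suitable tie-breaking, satisfy a weight-based axiom that implies guru participation for binary majority voting. Utke and Schmidt-Kraepelin \cite{US} prove a generalisation of this axiom for a fractional rule. These are sufficient conditions on the delegation rule. In comparison, we prove that confluence is also necessary among sequence rules, and we determine which voting rules can be used.

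Colley et al.\ \cite{CGN} and Tyrovolas et al.\ \cite{TCE} study participation axioms for particular unravelling procedures. Behrens and Swierczek \cite{BS} show that seven requirements on ranked delegation are jointly unsatisfiable. Our impossibility comes instead from the number of alternatives, through a reduction to the theorems of Gibbard and Satterthwaite \cite{G73,S75,G77}. Last, Berker et al.\ \cite{Berker} ask how many extra copies of a truthful ballot compensate one voter for not manipulating. Transfer monotonicity is a condition of the same kind, in which one extra copy must compensate for arbitrarily many changed ballots.

\subsection{Preliminaries}

Fix a set of outcomes and a set $\RR$ of admissible ballots. Each ballot $r\in\RR$ is a reflexive and transitive relation $\succeq_r$ on outcomes, not necessarily complete. A \emph{tally} is a non-zero vector $x$ of non-negative integers, indexed by $\RR$, with finite support $\supp x$. Its size is $|x|=\sum_r x_r$, and $e_r$ denotes a single copy of $r$. A \emph{voting rule} $f$ maps tallies to outcomes, so it is anonymous by definition. It is \emph{homogeneous} if $f(\lambda x)=f(x)$ for all tallies $x$ and positive integers $\lambda$.

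An \emph{election} $I$ has finitely many voters, drawn from an infinite pool. Each of them casts a ballot, delegates or abstains, and at least one casts. A delegating voter submits a ranked list of other voters. We write $I-j$ for the election in which $j$ abstains and all other ballots and lists are unchanged.

\section{Delegation chains and delegation rules}\label{sec:rules}

The \emph{delegation graph} has an edge of weight $q$ from each delegating voter to the $q$-th voter on her list. A \emph{chain} for a delegating voter is a path from her to a casting voter in which nobody is repeated.

\begin{defnt}\label{def:rule}
A \emph{delegation rule} $d$ assigns to each delegating voter who has a chain the end of one of her chains, her \emph{guru}. The tally $d(I)$ counts the ballot of each casting voter once for herself and once for every voter whose guru she is. The rule is:
\begin{enumerate}[(a)]
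\item \emph{ballot-blind} if changing the ballots of casting voters never changes a guru;
\item \emph{faithful} if, whenever one of a voter's shortest chains uses only edges of weight $1$, its end is her guru.
\end{enumerate}
\end{defnt}

Every rule in the model of \cite{Brill} is ballot-blind. Such a rule may still depend on the whole graph and on the voters' names. A faithful rule may also depend on the ballots.

The next notions are from \cite{Brill}. Two non-empty sequences of positive integers are \emph{comparable} if neither is a prefix of the other. Distinct chains of one voter have comparable weight sequences.

\begin{defnt}
Let $\rhd$ be a relation that linearly orders every set of pairwise comparable sequences. The \emph{sequence rule} of $\rhd$ selects for each voter the chain with the $\rhd$-best weight sequence. It is \emph{confluent} if every selected chain that visits a delegating voter $j$ continues along the chain selected for $j$.
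\end{defnt}

\emph{Breadth-first delegation} $d^B$ prefers shorter sequences and breaks ties lexicographically in favour of smaller weights. It is ballot-blind, faithful and confluent. Depth-first delegation uses the lexicographic order alone and is not confluent \cite[Corollary 7]{Brill}. By \cite[Theorem 6]{Brill}, a sequence rule is confluent if and only if both of the following hold, where brackets denote concatenation:
\begin{enumerate}
\item[(C1)] for comparable $s,s'$ and every weight $q$, we have $s\rhd s'$ iff $(q,s)\rhd(q,s')$;
\item[(C2)] if $s$ and $(t,s)$ are comparable, then $s\rhd(t,s)$.
\end{enumerate}

\section{Classical, cast and guru participation}\label{sec:part}

We distinguish three properties. The last two are Definitions 4 and 5 of \cite{KR}.

\begin{defnt}
A voting rule $f$ satisfies:
\begin{enumerate}[(a)]
\item \emph{classical participation} if $f(x+e_r)\succeq_r f(x)$ for all $x$ and $r$;
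\item \emph{cast participation under $d$} if $f(d(I))\succeq_r f(d(I-i))$ whenever $i$ casts $r$ in $I$ and is not the only casting voter;
\item \emph{guru participation under $d$} if $f(d(I))\succeq_r f(d(I-j))$ whenever $j$ delegates in $I$ and her guru casts $r$.
\end{enumerate}
\end{defnt}

Cast participation is more demanding than classical participation, because a voter who starts to cast may attract delegations. The difference matters.

\begin{example}\label{ex:plurality}
Plurality with a fixed tie-breaking order satisfies classical participation. Let voter $i$ cast $a\succ b\succ c$. Three casting voters, including $i'$, rank $b$ first, and five rank $c$ first. Voter $j$ lists $i$, voter $j'$ lists $i'$, and two more voters list $j$ followed by $j'$. Under $d^B$ the scores are:
\begin{center}
\begin{tabular}{lcccc}
\hline
\textsc{election} & $a$ & $b$ & $c$ & \textsc{winner}\\ \hline
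$I-j$ & 1 & 6 & 5 & $b$\\
$I$ & 4 & 4 & 5 & $c$\\ \hline
\end{tabular}
\end{center}
When $j$ joins, her guru $i$ is the only voter who gains weight. Nevertheless, $i$ becomes strictly worse off.
\end{example}

\section{Introducing transfer monotonicity}\label{sec:transfer}

In Example~\ref{ex:plurality}, the tally grew and some existing votes moved to the guru's ballot. The set of ballots in use did not change, since the same people were casting. We give this kind of change a name.

\begin{defnt}
A tally $y$ is an \emph{$r$-transfer} of a tally $x$ if
\[
r\in\supp x=\supp y,\qquad |y|>|x|,\qquad y_\ell\le x_\ell\ \text{ for all }\ell\ne r.
\]
The transfer is \emph{mild} if $y_\ell\ge2$ whenever $y_\ell<x_\ell$. A voting rule $f$ is \emph{transfer-monotone} if $f(y)\succeq_r f(x)$ whenever $y$ is an $r$-transfer of $x$. It is \emph{weakly transfer-monotone} if this holds for mild transfers.
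\end{defnt}

For homogeneous rules the two notions coincide, since doubling both tallies makes any transfer mild.

\begin{observation}\label{ob:cast}
If $f$ satisfies cast participation under $d^B$, then $f$ is transfer-monotone.
\end{observation}

\begin{proof}
Let $y$ be an $r$-transfer of $x$. Let $x_r+1$ voters cast $r$, one of whom is $i$. For each $\ell\ne r$, let $y_\ell$ voters cast $\ell$, and let $x_\ell-y_\ell$ voters list $i$ followed by someone casting $\ell$. A further $|y|-|x|-1$ voters list only $i$. Then $d^B(I)=y$ and $d^B(I-i)=x$.
\end{proof}

\begin{example}\label{ex:sp}
A strategyproof rule with classical participation is transfer-monotone. Indeed, an $r$-transfer can be carried out by switching ballots to $r$ one at a time and then adding copies of $r$, and each step is weakly good for $r$. This covers binary majority with fixed tie-breaking, the left median on single-peaked ballots, and random dictatorship under stochastic dominance.
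\end{example}

\begin{example}\label{ex:finalists}
The converse of Observation~\ref{ob:cast} fails. For strict rankings, choose two finalists as any function of $\supp x$, and decide between them by majority with fixed tie-breaking. A transfer preserves the finalists, so this rule is transfer-monotone. Now let the finalists be $\{a,b\}$ for the support $\{abc\}$, and $\{b,c\}$ for the support $\{abc,acb\}$. A voter with ranking $acb$ can then lose her first choice by casting.
\end{example}

\section{Breadth-first versus other delegation rules}\label{sec:versus}

We begin with the exact condition for $d^B$. The first part of the next lemma is the argument of \cite{KR}, as extended in \cite[Proposition 12]{Brill}.

\begin{lemma}\label{lem:transfer}
Let $d$ be a confluent sequence rule, and let the guru of $j$ in $I$ cast $r$. Then $y=d(I)$ is an $r$-transfer of $x=d(I-j)$. If $d=d^B$, the transfer is mild.
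\end{lemma}

\begin{proof}
The chains of $I-j$ are the chains of $I$ that avoid $j$, with the same weights. Hence a selected chain of $I$ that avoids $j$ is also selected in $I-j$. By confluence, every other selected chain of $I$ ends at the guru of $j$. So $y_\ell\le x_\ell$ for $\ell\neq r$. Everyone counted in $I-j$ is counted in $I$, and so is $j$, which gives $|y|>|x|$. Both supports consist of the ballots of the casting voters.

Now let $d=d^B$ and $y_\ell<x_\ell$. Some selected chain of $I-j$ ends at a voter $i$ who casts $\ell$. Let $k$ be the voter before $i$ on this chain. By confluence, the chain selected for $k$ is the single edge to $i$. Voter $k$ has the same one-edge chains in $I$, so her guru is still $i$. Thus $y_\ell\ge2$.
\end{proof}

\begin{theorem}\label{thm:bfd}
Let $f$ be an anonymous voting rule on any set of admissible ballots.
\begin{enumerate}[(a)]
\item If $f$ is transfer-monotone, it satisfies guru participation under every confluent sequence rule.
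\item The rule $f$ satisfies guru participation under $d^B$ if and only if it is weakly transfer-monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:transfer} gives (a) and sufficiency in (b). For necessity, let $y$ be a mild $r$-transfer of $x$, and put $L=\{\ell:y_\ell<x_\ell\}$. Let $i$ cast $r$ and let $j$ list $i$. For each $\ell\in L$, let $i_\ell$ cast $\ell$, let $j_\ell$ list $i_\ell$, and let $x_\ell-y_\ell$ voters list $j$ followed by $j_\ell$. Let $|y|-|x|-1$ voters list only $j$. Finally, add casting voters whose ballots sum to
\[
x-e_r-\sum_{\ell\in L}(x_\ell-y_\ell+2)e_\ell ,
\]
a non-negative vector because the transfer is mild. Then $d^B(I-j)=x$ and $d^B(I)=y$. The guru of $j$ is $i$, so $f(y)\succeq_r f(x)$.
\end{proof}

Together with Observation~\ref{ob:cast}, this recovers Theorem 3 of \cite{KR}, and Example~\ref{ex:finalists} shows that the extension is strict.\footnote{Observation~\ref{ob:cast} and Theorem~\ref{thm:bfd}(a) do not need anonymity. For profiles of named voters, let an $r$-transfer add at least one voter with ballot $r$ and switch any others to $r$, preserving the set of ballots in use. The same proofs apply, with $i$ in Observation~\ref{ob:cast} chosen among the added voters.}

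Could another delegation rule protect more voting rules by moving fewer votes? We show that a ballot-blind rule can always be forced to move at least half of any prescribed number. This takes an observation and a lemma.

\begin{observation}\label{ob:add}
If $f$ satisfies guru participation under some delegation rule, then $f(x+e_r)\succeq_r f(x)$ whenever $x_r\ge1$.
\end{observation}

\begin{proof}
Take casting voters with tally $x$, and one voter who lists only someone casting $r$.
\end{proof}

\begin{lemma}\label{lem:log}
Let $f$ satisfy guru participation under a ballot-blind or faithful rule $d$. Then $f(y)\succeq_r f(x)$ for every mild $r$-transfer $y$ of $x$ with
\begin{equation}\label{eq:slack}
|y|-|x|\ \ge\ \sum_{\ell\ne r}\big\lceil\log_2(x_\ell-y_\ell+1)\big\rceil .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell\ne r$ and $T\ge1$, and let $v$ be a tally with $v_r\ge1$ and $v_\ell\ge T+2$. We claim that
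\begin{equation}\label{eq:half}
f\big(v+(\delta+1)e_r-\delta e_\ell\big)\succeq_r f(v)\quad\text{for some integer }\delta\in[T/2,T].
\end{equation}
Take casting voters $i_1,i_2$ and $|v|-T-3$ further casting voters. Let $j_1$ list $i_1$, let $j_2$ list $i_2$, and let $T$ voters list $j_1$ followed by $j_2$. There are $p\in\{1,2\}$ and $\delta\ge T/2$ such that, whatever ballots are cast, exactly $\delta$ of these $T$ voters have guru $i_p$. For ballot-blind $d$ this is the pigeonhole principle. For faithful $d$ it holds with $p=1$ and $\delta=T$.

We now choose the ballots. Voter $i_p$ casts $r$, voter $i_{3-p}$ casts $\ell$, and the remaining ballots sum to $v-e_r-(T+2)e_\ell$. In $I-j_p$ all chains end at $i_{3-p}$, so $d(I-j_p)=v$. Moreover $d(I)=v+(\delta+1)e_r-\delta e_\ell$, and the guru of $j_p$ is $i_p$. This proves \eqref{eq:half}.

Starting from $x$, treat each $\ell$ with $y_\ell<x_\ell$ in turn. Apply \eqref{eq:half} repeatedly, with $T$ equal to the current excess of coordinate $\ell$ over $y_\ell$. This is allowed because $y_\ell\ge2$. Each step leaves an excess between $0$ and $\lfloor T/2\rfloor$, so at most $\lceil\log_2(x_\ell-y_\ell+1)\rceil$ steps remove it. Each step increases the size by one. By \eqref{eq:slack}, we arrive at a tally of size at most $|y|$ that agrees with $y$ outside $r$. Observation~\ref{ob:add} and transitivity of $\succeq_r$ complete the proof.
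\end{proof}

\begin{theorem}\label{thm:opt}
For an anonymous and homogeneous voting rule $f$, the following are equivalent:
\begin{enumerate}[(a)]
\item $f$ is transfer-monotone;
\item $f$ satisfies guru participation under $d^B$;
\item $f$ satisfies guru participation under some ballot-blind or faithful delegation rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bfd} shows that (a) implies (b), and (b) implies (c) because $d^B$ is ballot-blind. Assume (c), and let $y$ be an $r$-transfer of $x$. For $\lambda\ge2$, the tally $\lambda y$ is a mild $r$-transfer of $\lambda x$. For this pair, the left side of \eqref{eq:slack} is at least $\lambda$ and the right side is $O(\log\lambda)$. Hence $f(y)=f(\lambda y)\succeq_r f(\lambda x)=f(x)$ for large $\lambda$.
\end{proof}

Next we determine which sequence rules can replace $d^B$. Say that $f$ \emph{ignores weights} if $f(y)\succeq_r f(x)$ whenever $r\in\supp x=\supp y$. For strict rankings, this means that the outcome depends only on the set of ballots cast. Such a rule satisfies guru participation under every delegation rule, so it must be excluded. The cycle in the next proof adapts the counterexample to depth-first delegation in \cite{KR}.

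\begin{lemma}\label{lem:nonconf}
Let $f$ satisfy guru participation under a sequence rule $d$ that is not confluent. There is a positive integer $K$ such that
\[
f(x+Ke_r+ge_\ell)\succeq_r f(x)
\]
for all ballots $r\ne\ell$, integers $g\ge K$ and tallies $x$ with $x_r,x_\ell\ge3g$.
\end{lemma}

\begin{proof}
We build an election $J$ from a fixed core and $N\ge0$ followers, whom nobody lists. Its only casting voters are $i$, who casts $r$, and $i'$, who casts $\ell$. A core voter $j$ will have guru $i$. Every follower will have guru $i'$ in $J$, and none will have guru $i'$ in $J-j$. The paths below use new inner voters, and unused list positions are filled with abstainers.

\emph{Case 1: (C1) fails.} There are comparable $s,s'$ and a weight $q$ with $s\rhd s'$ and $(q,s')\rhd(q,s)$. The core has a path with weights $s$ from $j$ to $i$, and one with weights $s'$ from $j$ to $i'$. The paths coincide along the longest common prefix of $s$ and $s'$. Each follower lists $j$ in position $q$. Then $j$ has guru $i$ and the followers have guru $i'$. In $J-j$ the followers have no chain.

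\emph{Case 2: (C1) holds and (C2) fails.} Choose comparable $s$ and $(t,s)$ with $(t,s)\rhd s$ and with $s$ as short as possible. We first show that $s$ and $t$ start with different weights. Otherwise, write $s=(q,s')$ and $t=(q,t')$. Comparability implies that $s'$ is non-empty and comparable with $(t',q,s')$. By (C1) we get $(t',q,s')\rhd s'$, contrary to the choice of $s$.

Take core voters $j$ and $k$. Add paths with weights $t$ from $j$ to $k$ and from $k$ to $j$. Add paths with weights $s$ from $j$ to $i'$ and from $k$ to $i$. The lists are well defined because $s$ and $t$ start differently. Each follower lists only $k$. Voter $j$ has two chains, with weights $s$ to $i'$ and $(t,s)$ to $i$, so her guru is $i$. A follower has two chains, with weights $(1,s)$ to $i$ and $(1,t,s)$ to $i'$, so her guru is $i'$ by (C1). In $J-j$ she can reach only $i$.

In both cases, let $K$ be the number of core voters who do not abstain in $J$. Their gurus in $J$ and in $J-j$ do not depend on $N$, $r$ or $\ell$. When $j$ joins, coordinate $\ell$ therefore changes by $N+\beta$, where $\beta$ is a constant with $|\beta|\le K$. Coordinate $r$ changes by some $\alpha\le K$. Choose $N=g-\beta$, so that $0\le N\le2g$. Both coordinates of $d(J-j)$ are at most $3g$. We can thus add unlisted casting voters to obtain an election $I$ with
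\[
d(I-j)=x\qquad\text{and}\qquad d(I)=x+\alpha e_r+ge_\ell .
\]
Guru participation, followed by $K-\alpha$ applications of Observation~\ref{ob:add}, proves the lemma.
\end{proof}

\begin{theorem}\label{thm:seq}
Let $d$ be a sequence rule, and let $f$ be an anonymous and homogeneous voting rule that does not ignore weights. Then $f$ satisfies guru participation under $d$ if and only if $d$ is confluent and $f$ is transfer-monotone.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:bfd}(a). Conversely, assume guru participation. Sequence rules are ballot-blind, so $f$ is transfer-monotone by Theorem~\ref{thm:opt}. Suppose that $d$ is not confluent, and take $K$ from Lemma~\ref{lem:nonconf}.

Let $x$ and $y$ have the same support $S$, and let $r\in S$. By homogeneity we may assume $3\le x_\ell<y_\ell$ for all $\ell\in S$. Put $g=K|y|$. Starting from $gx$, apply Lemma~\ref{lem:nonconf} exactly $y_\ell-x_\ell$ times for each $\ell\in S\setminus\{r\}$. No coordinate decreases, so its hypothesis holds throughout. The resulting tally agrees with $gy$ outside $r$, and its coordinate $r$ is at most $gx_r+K|y|\le gy_r$. Observation~\ref{ob:add} now gives $f(y)=f(gy)\succeq_r f(gx)=f(x)$. Hence $f$ ignores weights, a contradiction.
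\end{proof}

In particular, for binary majority with fixed tie-breaking, the sequence rules that satisfy guru participation are exactly the confluent ones.

\section{Two alternatives versus many}\label{sec:many}

In this section, $\RR$ is the set of all strict rankings of $m\ge3$ alternatives, and outcomes are lotteries over the alternatives. We compare them by stochastic dominance: $p\succeq_r p'$ if every top segment of $r$ is at least as likely under $p$ as under $p'$. A rule is \emph{deterministic} if it always gives one alternative probability one. A tally is \emph{rich} if every ranking occurs in it at least twice.

A map $h$ from $\RR^B$ to lotteries is \emph{strategyproof} if $h(P)\succeq_{P_t}h(P')$ whenever $P$ and $P'$ differ only in position $t$. We use two classical results about such maps.
\begin{itemize}
\item \emph{Gibbard--Satterthwaite theorem} \cite{G73,S75}. If $h$ is deterministic and its range has at least three alternatives, then there is a position $t$ such that $h(P)$ is always the $P_t$-best alternative in the range.
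\item \emph{Random dictatorship theorem} (\cite{G77}; see \cite{Sen} for this form). Suppose $h$ gives probability one to any alternative ranked first in all positions. Then there are weights $\omega_t\ge0$ with sum one such that $h(P)$ gives each alternative the total weight of the positions ranking it first.
\end{itemize}

These results do not apply to $f$ directly, since guru participation only compares tallies of different sizes. We therefore group the votes into $B$ large blocks. Their sizes are chosen so that the extra votes required by Lemma~\ref{lem:log} have a vanishing effect. For $u\in\mathbb{N}^B$ and $P\in\RR^B$, put
\[
X(u,P)=2\sum_{r\in\RR}e_r+\sum_{t=1}^B u_t\,e_{P_t}.
\]

\begin{lemma}\label{lem:blocks}
Let $f$ satisfy guru participation under a ballot-blind or faithful rule, and let $B\ge2$. There are integer vectors $u^n\in[n,n+\sqrt n\,]^B$, for $n$ in an infinite set, such that $h(P)=\lim_n f(X(u^n,P))$ exists for all $P\in\RR^B$ and:
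\begin{enumerate}[(a)]
\item $h$ is strategyproof;
\item if $P$ and $P'$ use only the rankings $r$ and $\ell$, and $r$ occurs more often in $P$ than in $P'$, then $h(P)\succeq_r h(P')$;
\item $h(r,\dots,r)\succeq_r f(x)$ for every ranking $r$ and every rich tally $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $n$, put $\sigma=\lceil\log_2(2Bn+1)\rceil$ and $M=\lfloor\sqrt n/\sigma\rfloor$. Consider the grid $\{n,n+\sigma,\dots,n+(M-1)\sigma\}^B$, and let
\[
\Delta(u,P,t)=\big\|f(X(u,P)+\sigma e_{P_t})-f(X(u,P))\big\|_1 .
\]
Fix $P$, $t$ and all coordinates of $u$ except $u_t$. By Observation~\ref{ob:add}, the probability of each top segment of $P_t$ is non-decreasing in $u_t$. The probability of an alternative is a difference of two such functions, so its total variation is at most $2$. The values $\Delta(u,P,t)$ along this line of the grid therefore sum to at most $2m$. Averaging over the grid yields a point $u^n$ with
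\[
\sum_{P,t}\Delta(u^n,P,t)\le\frac{2mB(m!)^B}{M},
\]
and this bound tends to $0$. By compactness, all the limits $h(P)$ exist along a subsequence. Along it,
\begin{equation}\label{eq:stable}
f(X(u^n,P)+\sigma e_{P_t})\longrightarrow h(P)\qquad\text{for all $P$ and $t$.}
\end{equation}

For (a), let $P\neq P'$ differ only in position $t$, and put $r=P_t$. For (b), let $t$ be any position with $P_t=r$. Note that in (b), once $n>B\sqrt n$, the blocks with ranking $r$ have a larger total size under $P$ than under $P'$. In both cases, $X(u^n,P)+\sigma e_r$ is a mild $r$-transfer of $X(u^n,P')$. Only one coordinate decreases, by at most $2Bn$, while the size grows by $\sigma$. Lemma~\ref{lem:log} applies, and \eqref{eq:stable} gives $h(P)\succeq_r h(P')$ in the limit.

For (c), the tally $X(u^n,(r,\dots,r))$ is a mild $r$-transfer of $x$ for large $n$. The right side of \eqref{eq:slack} is independent of $n$, and the left side tends to infinity. We apply Lemma~\ref{lem:log} and take the limit.
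\end{proof}

\begin{theorem}\label{thm:two}
Let $f$ be an anonymous deterministic voting rule on all strict rankings. Suppose it satisfies guru participation under some ballot-blind or faithful delegation rule.
\begin{enumerate}[(a)]
\item At most two alternatives are elected on rich tallies.
\item Suppose also that $f$ is homogeneous and elects two distinct alternatives $a,b$ on rich tallies. Let $\pi(x)$ be the share of ballots ranking $a$ above $b$. There is a quota $\theta\in[0,1]$ such that, for rich $x$, we have $f(x)=a$ if $\pi(x)>\theta$ and $f(x)=b$ if $\pi(x)<\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $h$ from Lemma~\ref{lem:blocks} with $B=3$. It is deterministic, as a limit of deterministic maps. By Lemma~\ref{lem:blocks}(c), its range contains every alternative elected on a rich tally. If there are three of these, the Gibbard--Satterthwaite theorem gives a dictating position $t$. Let $r$ and $\ell$ rank first two distinct members $a$ and $b$ of the range, respectively. Let $P$ have $\ell$ in position $t$ and $r$ elsewhere, and let $P'$ have $r$ in position $t$ and $\ell$ elsewhere. Then $h(P)=b$ and $h(P')=a$, contradicting Lemma~\ref{lem:blocks}(b).

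(b) By Theorem~\ref{thm:opt}, $f$ is transfer-monotone. Suppose rich tallies $x,y$ satisfy $f(x)=a$, $f(y)=b$ and $\pi(x)<\pi(y)$. After scaling, all their coordinates are at least $3$, both have size $n$, and $n(\pi(y)-\pi(x))\ge m!$. Let $U$ be the set of rankings with $a$ above $b$. Let $v$ agree with $y$ on $U$ and with $x$ elsewhere, so that $|v|\ge n+m!$.

Fix $r\in U$. From $x$, make one $r$-transfer that lowers every coordinate in $U\setminus\{r\}$ to $2$, keeps those outside $U$, and raises the size to $|v|-|U|+1$. Then, for each $\ell\in U\setminus\{r\}$, make an $\ell$-transfer that raises coordinate $\ell$ to $v_\ell$ and lowers coordinate $r$ by $v_\ell-3$. Each of these adds one to the size, so we end at $v$. During these steps coordinate $r$ is at least its final value $v_r$, so every tally visited is rich and elects $a$ or $b$. Every transfer is to a ranking in $U$, so the winner remains $a$. Thus $f(v)=a$.

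The same argument, starting from $y$ and using $\RR\setminus U$, gives $f(v)=b$. This contradiction shows that $\theta=\inf\{\pi(x):x\text{ rich},\ f(x)=a\}$ has the stated property.
\end{proof}

Plurality, Borda, single transferable vote and every Condorcet-consistent rule can elect any alternative on a rich tally: take two copies of each ranking and many more of one. With $m\ge3$ and anonymous deterministic tie-breaking, they therefore violate guru participation under every ballot-blind or faithful delegation rule.

Randomisation offers a way out. The \emph{random dictatorship} elects $a$ with probability $\tau_a(x)$, the share of ballots ranking $a$ first. It satisfies guru participation under $d^B$ by Example~\ref{ex:sp} and Theorem~\ref{thm:bfd}. The next theorem is a converse.

\begin{theorem}\label{thm:rd}
Let $f$ be an anonymous and homogeneous randomised voting rule on all strict rankings of $m\ge3$ alternatives. Suppose each alternative receives probabilities arbitrarily close to one on rich tallies. If $f$ satisfies guru participation, with respect to stochastic dominance, under some ballot-blind or faithful delegation rule, then $f$ equals the random dictatorship on all rich tallies.
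\end{theorem}

\begin{proof}
Fix $B\ge2$, and take $u^n$ and $h$ from Lemma~\ref{lem:blocks}. By part (c) of that lemma, $h(r,\dots,r)$ gives probability one to the first choice of $r$. By part (a), this remains so as we replace the entries, one at a time, by rankings with the same first choice. The random dictatorship theorem thus provides weights $\omega_t$. Write $\omega(T)=\sum_{t\in T}\omega_t$. Part (b), applied to two rankings with different first choices, gives $\omega(T)\le\omega(T')$ whenever $|T'|=|T|+1$. Averaging over all such $T'$, we obtain
\begin{equation}\label{eq:omega}
\omega(T)\le(|T|+1)/B,
\end{equation}
which also holds trivially when $|T|=B$.

Fix a rich tally $x$, an alternative $a$ and a ranking $r$ with $a$ first. Put $\nu_\ell=\lceil Bx_\ell/|x|\rceil-1$ if $\ell$ does not rank $a$ first, and $\nu_\ell=0$ otherwise. Then $0\le\nu_\ell<Bx_\ell/|x|$ for every $\ell$. Let $P$ contain $\nu_\ell$ copies of each $\ell\ne r$, with $r$ in the set $T$ of remaining positions. We have $|T|\le B\tau_a(x)+m!$.

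Put $y=X(u^n,P)$ and $\lambda=\lfloor Bn/|x|\rfloor$. Then $|y|>Bn\ge|\lambda x|$ and, for large $n$,
\[
y_\ell\le2+\nu_\ell(n+\sqrt n)\le\lambda x_\ell\qquad\text{for all }\ell\ne r.
\]
So $y$ is an $r$-transfer of $\lambda x$. By Theorem~\ref{thm:opt} and homogeneity, $f(x)(a)\le f(y)(a)$. Letting $n\to\infty$ and using \eqref{eq:omega}, we get
\[
f(x)(a)\le h(P)(a)=\omega(T)\le\tau_a(x)+(m!+1)/B .
\]
As $B$ is arbitrary, $f(x)(a)\le\tau_a(x)$. Both sides sum to one over the alternatives, so they are equal.
\end{proof}

Our last example shows that Theorems~\ref{thm:opt} and~\ref{thm:two} need a hypothesis on the delegation rule. It borrows from \cite{TCE} the idea of routing every possible vote to one alternative.

\begin{example}\label{ex:aware}
Consider plurality with a fixed tie-breaking order. Let $N_I(a)$ consist of the voters who cast a ballot with $a$ first or have a chain to such a voter. Let $a^*$ maximise $|N_I(a)|$, using the same tie-breaking order. Give each delegating voter in $N_I(a^*)$ a guru who ranks $a^*$ first, and let the others use any of their chains. Then $a^*$ scores $|N_I(a^*)|$ and each $a$ scores at most $|N_I(a)|$, so $a^*$ wins.

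Let $j$ be a delegating voter with a guru. If $j\in N_I(a^*)$, her guru obtains her first choice. Otherwise, no chain to a supporter of $a^*$ visits $j$. In that case $N_{I-j}(a^*)=N_I(a^*)$ while the other sets can only shrink, so $a^*$ also wins in $I-j$. Hence guru participation holds for any number of alternatives. The price is that the rule inspects ballots and may override a voter's first choice of delegate.
\end{example}

\section{Conclusion and future work}\label{sec:con}

We have characterised the anonymous voting rules for which breadth-first delegation guarantees guru participation. For homogeneous voting rules, no ballot-blind or faithful delegation rule enlarges this class. Under such delegation rules, with unrestricted rankings, a deterministic anonymous rule keeps the guarantee only if it elects at most two alternatives on rich tallies.

Several questions remain. We do not know which voting rules besides plurality, such as Borda, can be rescued by inspecting ballots as in Example~\ref{ex:aware}. Our negative results also assume that every voter with a chain receives exactly one guru. It would be interesting to extend them to fractional delegation, and to determine how many votes must be discarded to restore guru participation for common voting rules.

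\end{document}
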